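\documentclass[a4paper,10pt]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\bdim}{bdim}
\DeclareMathOperator{\fs}{fs}
\DeclareMathOperator{\lev}{lev}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[Voting rules with disjoint chambers]{Dimension and Boolean dimension of voting rules with disjoint chambers: two exact formulas and a new world record}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The largest dimension reported so far for the voting rule of a political institution is 8, attained by the EU Council. We give an exact formula for the dimension of every rule that combines nested weighted criteria in disjoint chambers, under a mild separation condition. With all members voting, the Japanese Diet has dimension $\binom{248}{124}+1>10^{73}$. We also prove that the Boolean dimension of a two-tier rule with $k$ one-person-one-vote constituencies equals the monotone formula size of its top tier, provided that each quota is at least $500k$ votes away from both extremes. A margin of $k/5$ does not suffice in general.
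\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}
\noindent
Constitutions usually describe a decision rule in two steps. They first name some criteria, such as a majority in one house or two thirds in another. They then join these by ``and'' and ``or''. Each criterion is a \emph{weighted game}, and the resulting rule is a \emph{simple game}. Its \emph{dimension} is the number of weighted games needed if only ``and'' may be used \cite{TZ93}. Its \emph{co-dimension} is the analogous number for ``or'' \cite{FM}, and its \emph{Boolean dimension} is the length of a shortest description with both connectives \cite{FEW,KN}. In all three cases one may use arbitrary weights, unrelated to anything in the legal text. This freedom makes the numbers hard to pin down; computing the dimension is NP-hard \cite{DW}.

Artificial games of exponential dimension have long been known \cite{TZ99,OKM,OS}, and they exist even with only two types of voters \cite{Kurz}. Rules in actual use have seemed to be of a different nature. In 1995 Taylor \cite{Taylor} knew of none with dimension above 2. Dimension 3 was later found for the Nice rules of the EU Council \cite{Freixas} and for the legislature of Hong Kong \cite{CN}. Kurz and Napel \cite{KN} raised the record to at least 7 with the Council's Lisbon rules, and asked for the exact value. After progress by Chen, Cheung and Ng \cite{CCN} and by Kober and Weltge \cite{KW}, it has recently been shown to be 8 by Ley, Merkert and Strautz \cite{LMS}. They report this as the largest dimension known for a major political institution.

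Kurz and Napel also proved that the Lisbon rules have Boolean dimension 3. So no choice of weights gives a shorter description than the three clauses of the treaty. Their argument rests on the fact that a formula of size 2 is a pure intersection or a pure union, and it cannot certify any value above 3. Two questions thus remain. How large can the dimension of a real institution be? And is it a general principle that cleverly chosen weights cannot shorten a constitution?

We answer both for broad classes of rules whose criteria refer to disjoint chambers. Theorem~\ref{thm_dim} is a closed formula for the dimension. It allows any number of chambers, several nested weighted criteria in each, and any monotone way of combining them. It needs a separation condition, which for one-person-one-vote chambers only excludes unanimity and quotas that differ by one. In the usual model, where all members vote, the German rule for objection bills has dimension $3\,410$. The rule for ordinary laws in Japan has dimension about $2.3\cdot10^{73}$, and the rule for constitutional amendments in Spain about $3.5\cdot 10^{76}$. The Japanese provision has been in force since 1947.

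Theorem~\ref{thm_bdim}, which takes most of the work, concerns two-tier rules. Here $k$ constituencies each count heads, and an arbitrary simple game $g$ aggregates their decisions. If every quota is at least $500k$ votes away from both 1 and unanimity, then the Boolean dimension \emph{equals} the size of a shortest monotone formula for $g$. Weighted games that mix the constituencies, or treat equivalent voters differently, do not save a single clause, even if that formula is exponentially long. The required margin has the right order: Proposition~\ref{prop_sharp} shows that equality can fail with margin $k/5$.

The closest precursor of Theorem~\ref{thm_dim} is due to Freixas and Puente \cite{FP}. They determined the dimension of a union of unanimity games on disjoint sets of players, and of the dual games. Their formula for such unions has the shape of a single term of ours. Our proof is short. It combines weighted games like those in \cite[Lemma~3.1]{Kurz} with the incompatibility criterion of \cite{KN} and a code, in the spirit of \cite{OKM,Kurz}.

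Large Boolean dimension has so far been exhibited by counting \cite{FEW,Kurz}. One can also replace each weighted game by the monotone formula of Beimel and Weinreb \cite{BW}; for two-tier rules this gives the formula size of $g$ up to a factor $k^{O(\log k)}$. Theorem~\ref{thm_bdim} removes the loss altogether. Its proof follows the random restriction method, which goes back to Subbotovskaya (see \cite{Jukna}). Its statement is akin to the composition and lifting results of circuit complexity \cite{KRW,RM}.

\section{Notation and definitions}
\noindent
A \emph{simple game} on a finite set $N$ of voters is a non-decreasing map $v\colon 2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$; see \cite{TZ99} for background. A coalition $S\subseteq N$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise. The game is \emph{weighted}, written $v=[q;w_1,\dots,w_n]$, if there are $w_x\ge0$ and $q>0$ such that $S$ wins iff $w(S):=\sum_{x\in S}w_x\ge q$. A weighted game on a subset of $N$ is extended to $N$ by zero weights.

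A \emph{monotone formula} is built from variables with $\wedge$ and $\vee$, and its \emph{size} counts the occurrences of variables. We also admit the constants 0 and 1 at no cost. They can be removed from any formula for a non-constant function without increasing its size.

\begin{definition}
The \emph{Boolean dimension} $\bdim(v)$ is the least size of a monotone formula which yields $v$ when suitable weighted games are substituted for its variables. Allowing only $\wedge$ gives the \emph{dimension} $\dim(v)$, and allowing only $\vee$ gives the \emph{co-dimension} $\codim(v)$. The \emph{formula size} $\fs(v)$ is the least size of a monotone formula for $v$ whose variables are the votes of the individual players.
\end{definition}

Every non-decreasing Boolean function $\psi$ of $j$ variables has a monotone formula of size at most $2^j-1$. This follows by induction from $\psi=\psi|_{z=0}\vee(z\wedge\psi|_{z=1})$.

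The \emph{dual} of $v$ is $v^d(S)=1-v(N\setminus S)$. Dualizing preserves weightedness and exchanges $\wedge$ with $\vee$, so $\codim(v)=\dim(v^d)$.

We use two standard tail bounds. Let $X$ be a sum of independent random variables with values in $[0,M]$, and let $\E X\le\mu\le\theta$. Then
\begin{equation}
\label{eq_chernoff}
\Prob(X\ge\theta)\le(e\mu/\theta)^{\theta/M}
\qquad\text{and}\qquad
\Prob(X\le \E X/2)\le\exp\big(-\E X/(8M)\big).
\end{equation}
By \cite[Thm.~4]{Hoeffding}, both also hold if $X$ is the sum of a sample drawn without replacement from a list of numbers in $[0,M]$.

\section{Voting rules with disjoint chambers}
\label{sec_rules}
\noindent
Let $N$ be partitioned into \emph{chambers} $N_1,\dots,N_k$, and put $K=\{1,\dots,k\}$. Chamber $i$ has $r_i\ge1$ \emph{criteria}. These are weighted games $u_{i,1}\ge\dots\ge u_{i,r_i}$ on $N_i$, so each is at least as demanding as the previous one. The \emph{level} $\lev_i(S)$ of a coalition is the number of criteria met by $S\cap N_i$. A \emph{multicameral rule} is a simple game of the form
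\[
v(S)=g\big(\lev_1(S),\dots,\lev_k(S)\big),
\]
where $g\colon\prod_{i}\{0,\dots,r_i\}\to\{0,1\}$ is non-decreasing.

Let $\mathcal{M}_{i,j}$ be the family of inclusion-maximal subsets of $N_i$ with level at most $j$, and let $m_{i,j}=|\mathcal{M}_{i,j}|$. For $j<r_i$ these are the maximal losing coalitions of $u_{i,j+1}$, and $\mathcal{M}_{i,r_i}=\{N_i\}$.

\begin{definition}
\label{def_separated}
The criteria are \emph{separated} if, for all $i$ and $j$, every set in $\mathcal{M}_{i,j}$ has level exactly $j$ and keeps this level when any one of its members is removed.
\end{definition}

Call chamber $i$ \emph{unweighted} if its criteria are $[q_{i,j};1,\dots,1]$ with integers $q_{i,1}<\dots<q_{i,r_i}$. Writing $n_i=|N_i|$ and $q_{i,r_i+1}=n_i+1$, we then have
\[
m_{i,j}=\binom{n_i}{q_{i,j+1}-1},
\]
and separation means $q_{i,j+1}-q_{i,j}\ge2$ for $1\le j\le r_i$.

If each chamber has a single criterion $v_i$, then $g$ is a simple game on $K$. We then write $v=g(v_1,\dots,v_k)$ and call $v$ a \emph{two-tier rule}; it is a compound game in the sense of Shapley \cite{Shapley}. Separation now means that no $v_i$ has a veto player. The \emph{margin} of a chamber with $v_i=[q_i;1,\dots,1]$ is $\min\{q_i-1,\,n_i-q_i\}$.

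\begin{table}[t]
\begin{center}
\setlength\tabcolsep{5pt}
\begin{tabular}{lrrl}
\hline
Rule & Lower house & Upper house & A proposal passes iff\\
\hline
Germany, Art.~77(4) & 630 & 69 & $(s_1\ge316\wedge s_2\ge24)\vee s_1\ge420$\\
Japan, Art.~59 & 465 & 248 & $(s_1\ge233\wedge s_2\ge125)\vee s_1\ge310$\\
Spain, Art.~167 & 350 & 266 & $(s_1\ge210\wedge s_2\ge160)\vee(s_1\ge234\wedge s_2\ge134)$\\
\hline
\end{tabular}
\medskip
\caption{Total votes in 2025; $s_1$ and $s_2$ count the ``yes''-votes in the lower and upper house}
\label{table_rules}
\end{center}
\end{table}

Table~\ref{table_rules} lists three rules from national constitutions. A Japanese bill needs a majority in both houses of the Diet, or else two thirds of the House of Representatives. An amendment under Article~167 of the Spanish constitution passes parliament with three fifths of both houses, or else with two thirds of the Congress and an absolute majority of the Senate. A German bill that does not require the Bundesrat's consent needs a majority of the Bundestag. This rises to two thirds if at least 46 of the 69 Bundesrat votes object. The Bundesrat is a weighted chamber: four states have 6 votes, one has 5, seven have 4, and four have 3. All three rules have separated criteria.\footnote{As in the usual treatment of the US veto override \cite{TZ93}, we assume that all members are present, that each votes ``yes'' or ``no'', and that nobody changes sides between readings. Presiding officers count as ordinary members. Other seat numbers or quotas can be inserted into Theorem~\ref{thm_dim} directly.}

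\section{Trades, splits and bounding strategy}
\label{sec_strategy}
\noindent
Upper bounds will come from explicit representations. For a lower bound on the dimension we use the criterion of Kurz and Napel \cite[Obs.~1]{KN} in the following special form.

\begin{observation}
\label{obs_trade}
Let $\mathcal{L}'$ be a set of losing coalitions of a simple game $v$. Suppose that for all distinct $T,T'\in\mathcal{L}'$ there are $x\in T'\setminus T$ and $y\in T\setminus T'$ such that $(T\setminus\{y\})\cup\{x\}$ and $(T'\setminus\{x\})\cup\{y\}$ both win. Then $\dim(v)\ge|\mathcal{L}'|$.
\end{observation}

Indeed, such a trade preserves the combined weight of the two coalitions. A weighted game that accepts all winning coalitions of $v$ therefore rejects at most one member of $\mathcal{L}'$.

This reasoning does not apply to the Boolean dimension, because a weighted game inside a mixed formula may reject winning coalitions and accept losing ones. We will instead convert each such game into a formula in the chambers' decisions.

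Let $v=g(v_1,\dots,v_k)$, where each chamber has $2h+1$ voters and decides by simple majority. A \emph{split} divides each $N_i$ into a \emph{pivot} $p_i$ and two sets $H_i$, $G_i$ of $h$ voters each. For $U\subseteq K$ put
\[
S(U)=\bigcup_{i\in U}\big(H_i\cup\{p_i\}\big)
\qquad\text{and}\qquad
T(U)=\bigcup_{i\in U}N_i\ \cup\ \bigcup_{i\notin U}H_i .
\]
Both coalitions carry exactly the chambers in $U$, the first with as few votes as possible and the second with as many as possible. So $S(U)\subseteq T(U)$ and $v(S(U))=v(T(U))=g(U)$.

By a \emph{clause} we mean a map $u\colon2^N\to\{0,1\}$ with $u(S)=1$ iff $w(S)\ge Q$, where $w\ge0$ and $Q\in\mathbb{R}$. Thus a clause is a weighted game or a constant. Given a split, the \emph{cost} $c(u)$ is the least size of a monotone formula $\psi$, with one variable per chamber, such that
\begin{equation}
\label{eq_sandwich}
u(S(U))\le\psi(U)\le u(T(U))\qquad\text{for all }U\subseteq K.
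\end{equation}
Such a formula exists, since $U\mapsto u(S(U))$ is non-decreasing.

\begin{observation}
\label{obs_cost}
Suppose that $v$ is given by a monotone formula of size $m$ in the clauses $u_1,\dots,u_m$, listed with repetitions. Then $\fs(g)\le c(u_1)+\dots+c(u_m)$ for every split.
\end{observation}

To see this, replace each clause by a cheapest $\psi$. By monotonicity, the value of the new formula at $U$ lies between $v(S(U))$ and $v(T(U))$, so it equals $g(U)$.

For a given clause and split we write
\[
\pi_i=w_{p_i},\qquad \kappa_i=\min\{w(H_i),w(G_i)\},\qquad \pi=\sum_{i\in K}\pi_i,\qquad H=\bigcup_{i\in K}H_i .
\]

\begin{lemma}
\label{lemma_cost}
(a) We have $c(u)=0$ unless $Q-\pi\le w(H)<Q$.

(b) If $I\subseteq K$ satisfies $\sum_{i\notin I}\pi_i\le\sum_{i\in I}\kappa_i$, then $c(u)\le2^{|I|}-1$.
\end{lemma}

\begin{proof}
(a) If $w(H)+\pi<Q$, then $u$ rejects every $S(U)$ and we take $\psi=0$. If $w(H)\ge Q$, then $u$ accepts every $T(U)$ and we take $\psi=1$.

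(b) Let $U^+=U\cup(K\setminus I)$ and $\psi(U)=u(S(U^+))$. This function is non-decreasing, depends only on $U\cap I$, and satisfies the left inequality in (\ref{eq_sandwich}). Now consider $w(T(U))-w(S(U^+))$. A chamber $i\in I$ contributes $w(G_i)$ if $i\in U$, and $w(H_i)$ otherwise. A chamber $i\notin I$ contributes at least $-\pi_i$. So the difference is non-negative, which gives the right inequality.
\end{proof}

Our plan is to choose the split at random. A typical clause then has cost at most 1. However, a formula may contain exponentially many clauses, and some of them can be expensive. We will show that a clause which is occasionally expensive is also free often enough to compensate, up to an error too small to matter.

\section{Exact values of the dimension}
\label{sec_dim}

\begin{theorem}
\label{thm_dim}
Let $v$ be a multicameral rule with separated criteria, and let $\Lambda$ be the set of maximal level vectors $\lambda$ with $g(\lambda)=0$. Then
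\[
\dim(v)=\sum_{\lambda\in\Lambda}\ \frac{\prod_{i\in K}m_{i,\lambda_i}}{\max_{i\in K}m_{i,\lambda_i}} .
\]
\end{theorem}

\begin{proof}
For each $\lambda\in\Lambda$ fix a chamber $i=i(\lambda)$ in which the maximum is attained. We may assume $\lambda_i<r_i$, because $\lambda\neq(r_1,\dots,r_k)$ and $m_{j,r_j}=1$ for all $j$. The term of $\lambda$ in the sum is the number of ways to choose sets $X_j\in\mathcal{M}_{j,\lambda_j}$ for all $j\neq i$.

For the upper bound we attach a weighted game to each such choice. It has the quota $q$ of $u_{i,\lambda_i+1}$, and on $N_i$ it has the weights of that criterion. For $j\neq i$, the voters in $X_j$ get weight 0 and those in $N_j\setminus X_j$ get weight $q$. This game rejects $S$ iff $\lev_i(S)\le\lambda_i$ and $S\cap N_j\subseteq X_j$ for all $j\ne i$. The level vector of such an $S$ is at most $\lambda$, so $S$ loses in $v$. Conversely, the level vector of a losing coalition $S$ is at most some $\lambda\in\Lambda$. Then each $S\cap N_j$ lies in some $X_j\in\mathcal{M}_{j,\lambda_j}$, and the corresponding game rejects $S$. Hence $v$ is the intersection of these games.

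For the lower bound, number the members of $\mathcal{M}_{j,\lambda_j}$ by $0,\dots,m_{j,\lambda_j}-1$. Complete each choice of the $X_j$ with $j\neq i$ by the unique $X_i\in\mathcal{M}_{i,\lambda_i}$ for which the sum of all $k$ numbers is divisible by $m_{i,\lambda_i}$. Let $\mathcal{L}'$ collect the resulting coalitions $X_1\cup\dots\cup X_k$ for all $\lambda\in\Lambda$. By separation, a coalition constructed for $\lambda$ has level vector exactly $\lambda$. So these coalitions are losing and distinct, and $|\mathcal{L}'|$ equals the stated sum.

Take distinct $T,T'\in\mathcal{L}'$, with level vectors $\lambda$ and $\lambda'$. We claim that there are voters $x\in T'\setminus T$ and $y\in T\setminus T'$ in \emph{different} chambers. If $\lambda\ne\lambda'$, the two vectors are incomparable. We then find $x$ in a chamber where $\lambda'$ is larger and $y$ in one where $\lambda$ is larger. If $\lambda=\lambda'$, the divisibility condition and the choice of $i$ force $T$ and $T'$ to differ in at least two chambers. Since each $\mathcal{M}_{j,\lambda_j}$ is an antichain, we find $x$ in one of them and $y$ in another.

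Adding $x$ to $T$ raises the level in the chamber of $x$, by maximality. Removing $y$ does not change the level in the chamber of $y$, by separation. As $\lambda$ is a maximal losing vector, $(T\setminus\{y\})\cup\{x\}$ wins. The same holds for $(T'\setminus\{x\})\cup\{y\}$, and Observation~\ref{obs_trade} applies.
\end{proof}

In particular, the criterion of Kurz and Napel is tight for all these rules. Separation cannot simply be dropped: unanimity in each of two chambers is a weighted game, while the sum equals 2.

\begin{corollary}
\label{cor_records}
The rules in Table~\ref{table_rules} have dimension
\[
3\,410\ \ \text{(Germany)},\qquad \binom{248}{124}+1\ \ \text{(Japan)},\qquad \binom{266}{159}+2\ \ \text{(Spain)}.
\]
\end{corollary}

\begin{proof}
For Germany and Japan we have $\Lambda=\{(0,1),(1,0)\}$, and for Spain $\Lambda=\{(0,2),(2,0),(1,1)\}$. Each vector with one house at its top level contributes 1. The remaining term is $\min\big\{\binom{465}{309},\binom{248}{124}\big\}$ for Japan and $\min\big\{\binom{350}{233},\binom{266}{159}\big\}$ for Spain. In both cases the second number is the smaller one.

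For Germany the remaining term is the minimum of $\binom{630}{419}$ and the number of maximal sets of states with at most 23 votes. These sets either have 21 to 23 votes, or have 20 votes and contain all four 3-vote states. We sort them by the number of 3-vote states and read off coefficients of $(1+z^6)^4(1+z^5)(1+z^4)^7$. This gives $389+4\cdot375+6\cdot146+4\cdot146+60=3\,409$.
\end{proof}

Dualizing an unweighted chamber replaces each quota $q$ by $n_i+1-q$ and reverses the order of the levels. So Theorem~\ref{thm_dim} also yields:

\begin{corollary}
\label{cor_codim}
Let $v$ be a multicameral rule with unweighted chambers. Put $q_{i,0}=0$ and assume $q_{i,j}-q_{i,j-1}\ge2$ for all $i$ and $1\le j\le r_i$. Then
\[
\codim(v)=\sum_{\lambda}\ \frac{\prod_{i\in K}\binom{n_i}{q_{i,\lambda_i}}}{\max_{i\in K}\binom{n_i}{q_{i,\lambda_i}}},
\]
where $\lambda$ runs over the minimal level vectors with $g(\lambda)=1$.
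\end{corollary}

For instance, the Japanese rule has co-dimension $\binom{248}{125}+1$. As in \cite{KN}, it follows that its Boolean dimension is 3.

\section{Exact values of the Boolean dimension}
\label{sec_bdim}
\noindent
We return to the setting of Section~\ref{sec_strategy} and put $h=500k$. Fix a clause $u$, choose the split uniformly at random, and let $c=c(u)$. Different chambers are then split independently. We first show that high costs are rare, whatever the weights.

\begin{lemma}
\label{lemma_tail}
For every integer $r\ge1$ we have $\Prob(c\ge2^r)\le90^{-r}$.
\end{lemma}

\begin{proof}
Let $\rho_i=\pi_i/(\pi_i+\kappa_i)$, with the convention $0/0=0$. These variables are independent, and
\[
\rho_i\le\frac{\pi_i}{w(H_i\cup\{p_i\})}+\frac{\pi_i}{w(G_i\cup\{p_i\})}.
\]
Given the set $H_i\cup\{p_i\}$, the pivot is uniformly distributed in it, and the same is true for $G_i\cup\{p_i\}$. Hence $\E\rho_i\le2/(h+1)$. So $X=\sum_i\min\{\rho_i,1/r\}$ has mean at most $1/250$, and (\ref{eq_chernoff}) gives $\Prob(X\ge1)\le(e/250)^r\le90^{-r}$.

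It remains to show that $X<1$ implies $c<2^r$. If $X<1$, then $J=\{i:\rho_i\ge1/r\}$ has at most $r-1$ elements and $\sum_{i\notin J}\rho_i<1$. If $J=K$, apply Lemma~\ref{lemma_cost}(b) with $I=K$. Otherwise choose $j\notin J$ with $\pi_j+\kappa_j$ as large as possible. Then
\[
\sum_{i\notin J}\pi_i=\sum_{i\notin J}\rho_i(\pi_i+\kappa_i)\le\pi_j+\kappa_j,
\]
so Lemma~\ref{lemma_cost}(b) applies with $I=J\cup\{j\}$.
\end{proof}

Next we measure how evenly the clause treats the voters within each chamber. Let $a_i=w(N_i)/(2h+1)$ be the mean weight in chamber $i$, and let $A=\sum_ia_i=\E\pi$. If $A=0$, the clause is constant and $c=0$. So assume $A>0$. The \emph{excess} of a voter $x\in N_i$ is
\[
\varepsilon_x=\max\{w_x-2a_i,\,0\}.
\]
The \emph{evenness} $t$ of the clause is the largest number in $\{0,\dots,k\}$ such that every set of $t$ voters has total excess less than $4A$. It controls both the risk of a cost above 1 and the chance of cost 0.

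\begin{lemma}
\label{lemma_even}
If $t\ge1$, then $\Prob(c\ge2)\le2\cdot1000^{-t}$.
\end{lemma}

\begin{proof}
Put $\varepsilon'_x=\min\{\varepsilon_x,4A/t\}$. Fewer than $t$ voters have excess at least $4A/t$, and their total excess is below $4A$. Therefore
\begin{equation}
\label{eq_cut}
\sum_{x\in N}(\varepsilon_x-\varepsilon'_x)<4A .
\end{equation}
It follows that $\pi\le\sum_i(2a_i+\varepsilon_{p_i})\le6A+\sum_i\varepsilon'_{p_i}$. The last sum has independent terms in $[0,4A/t]$ and mean at most $A$. By (\ref{eq_chernoff}),
\[
\Prob(\pi\ge22A)\le(e/16)^{4t}\le1000^{-t}.
\]

Now fix a chamber $i$ with $a_i\ge A/k$. For $x\in N_i$ let
\[
w'_x=w_x-(\varepsilon_x-\varepsilon_x')=\min\{w_x,\,2a_i+4A/t\}.
\]
These numbers lie in $[0,6ka_i/t]$, because $t\le k$. By (\ref{eq_cut}), the mean of $w'(H_i)$ is at least $ha_i-2A\ge498ka_i\ge498A$. Since $H_i$ is a sample without replacement and $w\ge w'$, the second bound in (\ref{eq_chernoff}) gives
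\[
\Prob\big(w(H_i)\le22A\big)\le\exp(-498t/48)\le e^{-10t}.
\]
The same holds for $G_i$. So, except with probability $1000^{-t}+2e^{-10t}\le2\cdot1000^{-t}$, we have $\pi<22A<\kappa_i$. In that case Lemma~\ref{lemma_cost}(b) with $I=\{i\}$ gives $c\le1$.
\end{proof}

\begin{lemma}
\label{lemma_free}
If $t<k$, then $\Prob(c=0)\ge5^{-t}/10$.
\end{lemma}

\begin{proof}
There is a set $X$ of $t+1\le k$ voters with total excess at least $4A$. Each of them has positive excess, since no $t$ voters reach this total. In chamber $i$, at least $h+1$ voters have weight at most $2a_i$. So we can assign distinct partners to the members of $X$, each partner being in the same chamber and having excess 0. The set $Y$ of partners is disjoint from $X$, and $w(X)-w(Y)\ge4A$.

Let $\mathcal{E}$ be the event that $X\subseteq H$ and $Y\subseteq\bigcup_iG_i$. Reveal the positions of these $2(t+1)$ voters one at a time. Given that the previous ones are on their prescribed sides, the next one is on its side with probability at least $(h-k)/(2h+1)>5^{-1/2}$. Hence $\Prob(\mathcal{E})\ge5^{-t-1}$.

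Given $\mathcal{E}$, the pivot $p_i$ is uniform on $N_i\setminus(X\cup Y)$, which contains at least half of $N_i$. So $\E(\pi\mid\mathcal{E})\le2A$. By Markov's inequality, the event $\mathcal{E}'=\mathcal{E}\cap\{\pi\le4A\}$ has probability at least $5^{-t-1}/2$.

Exchanging each member of $X$ with its partner maps $\mathcal{E}'$ bijectively onto a set of splits disjoint from $\mathcal{E}'$. This exchange keeps the pivots and lowers $w(H)$ by at least $4A\ge\pi$. The old and the new value of $w(H)$ therefore cannot both lie in $[Q-\pi,Q)$. By Lemma~\ref{lemma_cost}(a), at least one split in each such pair has cost 0. Thus $\Prob(c=0)\ge\Prob(\mathcal{E}')\ge5^{-t}/10$.
\end{proof}

Together, the three lemmas give the second main result.

\begin{theorem}
\label{thm_bdim}
Let $g$ be any simple game with $k$ players. Let $v=g(v_1,\dots,v_k)$ be a two-tier rule whose chambers are unweighted and have margin at least $500k$. Then
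\[
\bdim(v)=\fs(g).
\]
\end{theorem}

\begin{proof}
Let $m=\bdim(v)$. Substituting the $v_i$ into a shortest formula for $g$ shows that $m\le\fs(g)<2^k$.

For the converse, take a representation of $v$ of size $m$, and let $h=500k$. In chamber $i$, fix the votes of $q_i-1-h$ voters to ``yes'' and those of $n_i-q_i-h$ others to ``no''. The remaining $2h+1$ voters then decide by simple majority, and each weighted game of the representation becomes a clause on the remaining voters.

We claim that every clause has expected cost at most $1+5^{-k}$. This is clear if $A=0$. Otherwise let $t$ be its evenness, and write $(c-1)^+=\max\{c-1,0\}$. Then
\[
\E(c-1)^+=\sum_{j\ge2}\Prob(c\ge j)\le\sum_{r\ge1}2^r\,\Prob(c\ge2^r).
\]
By Lemma~\ref{lemma_tail}, the terms with $r>t$ add up to at most $45^{-t}/44$. Terms with $r\le t$ exist only if $t\ge1$. By Lemma~\ref{lemma_even}, they add up to at most $4\cdot500^{-t}\le5^{-t}/25$. So $\E(c-1)^+\le5^{-t}/10$ in all cases, and
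\[
\E c=1+\E(c-1)^+-\Prob(c=0)\le1+5^{-t}/10-\Prob(c=0).
\]
If $t<k$, the right side is at most 1 by Lemma~\ref{lemma_free}. If $t=k$, it is at most $1+5^{-k}$. This proves the claim.

Taking expectations in Observation~\ref{obs_cost}, we get $\fs(g)\le m(1+5^{-k})<m+1$. Both $\fs(g)$ and $m$ are integers, so $\fs(g)\le m$.
\end{proof}

Every bound on monotone formula size now becomes a bound on Boolean dimension. For instance, simple majority among an odd number $k$ of players has formula size at least $(k+1)^2/4$ by Khrapchenko's theorem (see \cite{Jukna}), and $O(k^{5.3})$ by Valiant's \cite{Valiant}. This yields:

\begin{corollary}
\label{cor_majority}
Let $k$ be odd. Let $v$ be the simple majority of $k$ districts, each of which has at least $1000k+1$ voters and decides by simple majority. Then $\bdim(v)$ does not depend on the sizes of the districts, and it lies between $(k+1)^2/4$ and $O(k^{5.3})$.
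\end{corollary}

Theorem~\ref{thm_bdim} also covers the two-candidate, winner-take-all model of the US Electoral College, since each of its 51 constituencies has more than $51\,000$ voters. The Boolean dimension of this game among all voters is exactly the formula size of the 51-player game given by the electoral votes.

It is natural to ask whether a margin independent of $k$ would do. The answer is no, and Theorem~\ref{thm_bdim} is optimal up to the value of the constant.

\begin{proposition}
\label{prop_sharp}
For every sufficiently large $h$ there is a simple game $g$ with $k\le5h$ players such that $\bdim(v)<\fs(g)$, where $v=g(v_1,\dots,v_k)$ and each $v_i$ is simple majority among $2h+1$ voters.
\end{proposition}

\begin{proof}
The idea is that a single weighted game can recognize near-unanimity in a block of $b=2h+3$ chambers. We build a game in which this is useful many times. Put
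\[
r=\lceil4\log_2b\rceil,\qquad R=4b^2+8r,\qquad P=bR.
\]
For a Boolean function $f$, let $\fs^{\pm}(f)$ be its formula size when negated variables are allowed. By the counting bound of Riordan and Shannon (see \cite{Jukna}), some function $f_0$ of $r$ variables has $\fs^\pm(f_0)\ge(1-o(1))2^r/\log_2r$. For large $h$ this exceeds $2rP=O(b^3\log b)$.

We first find a function in which one variable is needed often. For $j=1,\dots,r$, obtain $f_j$ from $f_{j-1}$ by replacing the $j$th variable of $f_0$ with the conjunction of two new variables. Setting the more frequent variable of each pair to 1 in a shortest formula for $f_r$ shows that $\fs^\pm(f_r)\ge2\fs^\pm(f_0)$. Hence $\fs^\pm(f_j)>\fs^\pm(f_{j-1})+2P$ for some $j$. Let $f=f_{j-1}$ and $\ell=\fs^\pm(f)$. Denote the variable replaced in step $j$ by $x$, and the other variables of $f$ by $y_1,\dots,y_s$, where $s<2r$. The replacement adds one to the size for each occurrence of $x$ or $\neg x$. Consequently,
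\begin{equation}
\label{eq_often}
\text{every formula for $f$ of size at most $\ell+P$ has more than $P$ occurrences of $x$ or $\neg x$.}
\end{equation}

Let $F(x,x',y,y')$ be a monotone formula of size $\ell$ with $f=F(x,\neg x,y,\neg y)$. The players of $g$ are $y_1,y_1',\dots,y_s,y_s'$ and two blocks $Z$, $Z'$ of $b$ players each. So $k=2b+2s\le5h$ for large $h$. Let $\alpha$ express that at least two members of $Z$ approve, and let $\omega$ express that at least $b-1$ of them do. Define $\alpha'$ and $\omega'$ in the same way for $Z'$. Each of these four functions has a monotone formula of size at most $b^2$, obtained by listing all pairs. Put
\[
g=(\alpha\wedge\alpha')\ \vee\ \bigvee_{i=1}^s(y_i\wedge y_i')\ \vee\ \Big((\omega\vee\omega')\wedge\bigwedge_{i=1}^s(y_i\vee y_i')\wedge F(\omega,\omega',y,y')\Big).
\]
This is a simple game, and the part outside $F$ can be written with size at most $4b^2+4s\le R$.

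The value of $F$ matters only if one block has at least $b-1$ approving chambers and the other has at most one. A block of the first kind contains at least $(b-1)(h+1)$ ``yes''-votes. A block of the second kind contains at most $(b-1)h+2h+1<(b-1)(h+1)$. Inside $F$ we may therefore replace $\omega$ by the single weighted game which asks for $(b-1)(h+1)$ votes in the chambers of $Z$, and likewise for $\omega'$. Thus $\bdim(v)\le\ell+R$.

Suppose that $g$ had a monotone formula of size at most $\ell+R$, with $d$ occurrences of players from $Z\cup Z'$. In each block, set the two most frequent variables to 0 and 1. This removes at least $2d/b$ occurrences. Replace the other members of $Z$ by $x$, the other members of $Z'$ by $\neg x$, and each $y_i'$ by $\neg y_i$. Then $\alpha=\omega=x$ and $\alpha'=\omega'=\neg x$, so we obtain a formula for $f$ of size at most $\ell+R-2d/b$. Its size is at least $\ell$, whence $d\le bR/2\le P$. This contradicts (\ref{eq_often}). So $\fs(g)>\ell+R\ge\bdim(v)$.
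\end{proof}

\section{Concluding remarks}
\noindent
The Japanese rule has the same logical form as the Lisbon rules: two requirements must hold together, unless a third one overrides them. The Lisbon override affects just ten coalitions \cite{KN} and leads to dimension 8. The Japanese one affects a large part of all coalitions and leads to a dimension with 74 digits. Huge dimension is thus a feature of quite ordinary institutions. It says little about how hard a rule is to state.

The Boolean dimension reflects this much better. For two-tier rules with large unweighted chambers and quotas away from the extremes, it is exactly the length of the shortest text that can be written with ``and'', ``or'' and the decisions of the chambers. Enlarging the electorate does not change it.

Both theorems rely on the chambers being disjoint. They do not cover overlapping criteria that are not nested, such as the population and membership requirements in the EU Council. In particular, they do not determine the co-dimension of the Lisbon rules. Theorem~\ref{thm_bdim} also assumes one quota per chamber, and we do not know its counterpart for several quotas. Finally, the best constant in its margin condition lies between $1/5$ and $500$. We have made no attempt to optimize either number.

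\end{document}
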